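# A Short Proof of an $\tilde O(n^{1/3})$ Approximation for Directed Cut Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agarwal, Alon and Charikar rounded the natural LP relaxation of directed multicut within a factor of $\tilde O(n^{11/23})$, and Bodwin and Samborska recently reduced the factor to $n^{1/3+o(1)}$. We give a short, self-contained proof of the stronger bound $O(n^{1/3}\log^4 n)$ for all $n$-vertex directed graphs with positive edge weights. The rounding takes polynomial time and can be made deterministic. The same bound follows for the ratio of minimum multicut to maximum multicommodity flow, and one more logarithmic factor suffices for directed sparsest cut.

**Keywords:** directed multicut, flow-cut gap, randomized rounding, shortcut sets

## 1. INTRODUCTION

Rounding a fractional cut is a basic technique in approximation algorithms. In undirected graphs it loses only a logarithmic factor, as shown by Leighton and Rao [12] for uniform sparsest cut and by Garg, Vazirani and Yannakakis [8] for multicut. In directed graphs a polynomial loss is unavoidable: Chuzhoy and Khanna [6] proved that the multicut LP has integrality gap $\tilde\Omega(n^{1/7})$.

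On the algorithmic side, Cheriyan, Karloff and Rabani [5] obtained a ratio of $O(\sqrt{n\log n})$ for directed multicut. Gupta [9] removed the logarithm, and Hajiaghayi and Räcke [10] reached $O(\sqrt n)$ for directed sparsest cut. The first exponent below $1/2$ is due to Agarwal, Alon and Charikar [1, Theorem 3.1]. Their $\tilde O(n^{11/23})$ bound rests on a scheme for redistributing charges and on a random game on digraphs. Bodwin and Samborska [4] then proved a bound of $n^{1/3+o(1)}$. They reduce to vertex cuts with unit costs and uniform lengths, repeatedly recompute capped fractional minimum cuts, extract disjoint path witnesses, and count triangles after a charging argument.

We prove the approximation guarantee of [1], with the better ratio $O(n^{1/3}\log^4 n)$, by rounding the same LP in a different way. The proof works directly with arbitrary edge weights. It uses no flows, minimum cuts, graph reductions or charging schemes, and its only probabilistic tools are the union bound and Markov's inequality.

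Several ingredients come from earlier work. Discarding long edges and cutting at distance levels are familiar from [5, 9, 1], and a cover by disjoint paths appears in [1]. From [4], the closest earlier work, we take the idea of freezing the lengths for a phase and sampling random pairs and levels. Our average gain is their function *val*, normalized. Our combinatorial argument adapts the $\tilde O(n^{1/3})$-diameter shortcut construction of Kogan and Parter [11], including the classical midpoint shortcuts on a path (see [2, 3]). The new step is to use those shortcuts to decide where each source-sink pair should place its length. This halves, in each phase, a bound on the number of pairs that can cut any one edge.

## 2. PRELIMINARIES

An instance of *directed multicut* consists of a digraph $G=(V,E)$ on $n\ge 2$ vertices, weights $w_e>0$, and distinct pairs $(s_i,t_i)$, $i\in[k]$, with $s_i\ne t_i$. Thus $k\le n^2$. We seek a set of edges of least weight that meets every $s_i$-$t_i$ path, for every $i$. All paths are directed and simple. The LP relaxation is

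$$\min\sum_e w_el_e\qquad\text{s.t.}\qquad \sum_{e\in P}l_e\ge 1\ \ \text{for all } i \text{ and all } s_i\text{-}t_i\text{ paths }P,\qquad l\ge 0. \tag{1}$$

It is solvable in polynomial time. By duality, its value $OPT_{LP}$ equals the maximum multicommodity flow. We fix a feasible solution $l$ and set

$$q=\lceil n^{1/3}\rceil,\qquad h=1+\lfloor\log_2 q\rfloor,\qquad J=1+\lfloor\log_2 k\rfloor,\qquad \lambda=\frac1{10qJ}.$$

### 2.1 Definitions

We write $u\to_H v$ if $u=v$ or the graph $H$ has a path from $u$ to $v$. A bar denotes an average over $i\in[k]$. The algorithm maintains a spanning subgraph $H$ of $G$ and a set $U_i\subseteq V$ for each pair.

**DEFINITION 2.1.** The *load* of $U_1,\dots,U_k$ is $\max_v|\{i: v\in U_i\}|/k$. The *$U_i$-length* of an edge $e=(u,v)$ is $l_e$ if $v\in U_i$, and $0$ otherwise.

**DEFINITION 2.2.** The *level* $x_i(v)$ is the minimum of $1$ and the distance from $s_i$ to $v$ in $H$ under $U_i$-lengths. (Unreachable vertices have level $1$.) The *gain* from $u$ to $v$ is
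$$g_i(u,v)=\max\{0,\;x_i(v)-x_i(u)\}.$$

Gains obey the triangle inequality. The gain along an edge of $H$ is at most its $U_i$-length, and so at most $l_e$.

### 2.2 Random Level Cuts

A *random level cut* picks $i\in[k]$ and $R\in[0,1)$ uniformly and independently. It deletes every edge $(u,v)$ with $x_i(u)\le R<x_i(v)$.

**LEMMA 2.3.** *Suppose the levels come from $H$ and from sets of load at most $\mu$. A random level cut deletes each edge $e$ of $H$ with probability at most $\mu l_e$. For any $u,v\in V$, it destroys all $u$-$v$ paths with probability at least $\bar g(u,v)$.*

PROOF. For any $u,v$, the event $x_i(u)\le R<x_i(v)$ has probability exactly $\bar g(u,v)$. When it occurs, every $u$-$v$ path has an edge crossing level $R$. If $e=(u,v)$ is an edge of $H$, then $g_i(u,v)$ is at most $l_e$ when $v\in U_i$ and is zero otherwise, so $\bar g(u,v)\le\mu l_e$. ∎

## 3. THE MULTICUT ALGORITHM

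Let $\delta_j=2^{-j}\lambda/(6h)$. The algorithm runs in $J$ phases.

**Algorithm** *Cut-and-Thin*

1. Let $H$ be $G$ without the edges with $l_e>\lambda$. Set $U_i=V$ for all $i$.
2. **for** $j=0$ **to** $J-1$ do steps 3–6:
3. Compute the levels $x_i$ from $H$ and $U_i$. Keep them fixed throughout this phase.
4. Apply $T_j=\lceil 3\ln n/\delta_j\rceil$ independent random level cuts to $H$.
5. If some $u\to_H v$ has $\bar g(u,v)>\delta_j$, output $\{e\in E: l_e\ge 1/n\}$ and stop.
6. Replace the sets $U_i$ by the sets $U_i'$ that Theorem 4.1 gives for $H$, the levels $x_i$, and $\delta=\delta_j$.
7. After the last phase, output $E\setminus E(H)$.

**THEOREM 3.1.** *Given any feasible solution $l$ of (1), Cut-and-Thin runs in polynomial time and always returns a multicut. Each edge $e$ is in this multicut with probability $O(n^{1/3}\log^4 n)\,l_e$. In particular, for an optimal $l$ the expected weight is*
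$$O(n^{1/3}\log^4 n)\,OPT_{LP}.$$

Since $1/3<11/23$, this implies the approximation ratio and the flow-cut bound of [1].

## 4. ANALYZING THE PHASES

### 4.1 Key Ideas in the Proof

If the load is halved, we can afford twice as many random level cuts. Twice as many cuts halve our bound on the average gain between vertices that are still connected. It remains to turn a smaller average gain back into a smaller load, without shortening the $s_i$-$t_i$ paths by much. Once this is done, the load drops below $1/k$ in $J$ phases. At that point no edge has any length left, so a pair that is still far apart must be disconnected.

The missing step is the following deterministic statement, which we prove in Section 5.

**THEOREM 4.1 (Thinning).** *Let $H$ be a digraph on $V$, and let $x_1,\dots,x_k:V\to[0,1]$ be functions with gains $g_i$. Suppose that*

*(a) $g_i(u,v)\le\lambda$ for every $i$ and every edge $(u,v)$ of $H$, and*

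*(b) $\bar g(u,v)\le\delta$ whenever $u\to_H v$.*

*Then one can find in polynomial time sets $U_1',\dots,U_k'$ of load at most $3h\delta/\lambda$ such that, for every $i$ and every path $P$ of $H$ from a vertex $s$ to a vertex $t$,*
$$x_i(t)-x_i(s)\;\le\;5q\lambda+\sum_{(u,v)\in P:\ v\in U_i'}g_i(u,v). \tag{2}$$

### 4.2 Cost Analysis

**LEMMA 4.2.** *After $j$ complete phases, $0\le j\le J$, the sets $U_i$ have load at most $2^{-j}$, and every $s_i$-$t_i$ path of $H$ has $U_i$-length at least $1-j/(2J)$.*

PROOF. For $j=0$ this is the feasibility of $l$. Assume it for some $j<J$. The levels in step 3 then satisfy $x_i(s_i)=0$ and $x_i(t_i)\ge 1-j/(2J)$.

At step 6, every edge $e=(u,v)$ of $H$ was already present at step 3, so $g_i(u,v)\le l_e\le\lambda$. This gives (a), and step 5 gives (b). The new load is therefore at most $3h\delta_j/\lambda=2^{-j-1}$. The sum in (2) is at most the $U_i'$-length of $P$. Hence every remaining $s_i$-$t_i$ path has $U_i'$-length at least
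$$x_i(t_i)-5q\lambda\ \ge\ 1-\frac{j+1}{2J}.\qquad ∎$$

PROOF OF THEOREM 3.1. An $s_i$-$t_i$ path has fewer than $n$ edges and $l$-length at least $1$, so the output of step 5 is a multicut. If step 7 is reached, the load is at most $2^{-J}<1/k$, so every $U_i$ is empty. An $s_i$-$t_i$ path of $H$ would have $U_i$-length $0$, contradicting Lemma 4.2. So this output is a multicut too. The running time is polynomial because $2^j\le k$ in every phase.

Now fix an edge $e$. It can enter the output in three ways.

*Step 1.* This requires $l_e>\lambda$, so it has probability at most $l_e/\lambda$.

*Step 4.* Condition on the history before phase $j$. By Lemmas 2.3 and 4.2, this phase deletes $e$ with probability at most
$$T_j2^{-j}l_e\le(18h\ln n/\lambda+1)\,l_e.$$

*Step 5.* By Lemma 2.3, two vertices with $\bar g(u,v)>\delta_j$ stay connected through step 4 with probability at most $(1-\delta_j)^{T_j}\le n^{-3}$. So each phase stops at step 5 with probability at most $1/n$. The edge $e$ is then output only if $l_e\ge1/n$. Over all phases this contributes at most $Jl_e$.

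The total is $O(Jh\ln n/\lambda)\,l_e=O(qhJ^2\log n)\,l_e=O(n^{1/3}\log^4n)\,l_e$. ∎

**Remark (derandomization).** Step 4 solves a set cover problem. The elements are the pairs $(u,v)$ with $\bar g(u,v)>\delta_j$. The sets are the at most $k(n+1)$ combinatorially distinct level cuts $(i,R)$, where a cut covers $(u,v)$ if $x_i(u)\le R<x_i(v)$. Dividing the probability of each cut by $\delta_j$ gives a fractional cover of cost at most $(6h/\lambda)\sum_e w_el_e$. On $N\ge 1$ elements, the greedy algorithm costs at most $1+\ln N$ times any fractional cover [7]. Using it in step 4 makes step 5 unnecessary and gives the same bound on the weight deterministically.

## 5. PROOF OF THE THINNING THEOREM

### 5.1 Chains

A *chain* is a sequence of $q$ distinct vertices, each of which reaches the next in $H$. Choose a maximal family $\mathcal K$ of vertex-disjoint chains. This can be done greedily: order the vertices by a topological order of the strong components, breaking ties arbitrarily, and search for each new chain by dynamic programming.

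Call a vertex $v$ *covered* if it lies on a chain of $\mathcal K$, and denote that chain by $K_v$. We have $|\mathcal K|\le n/q\le q^2$. By maximality, every path of $H$ has at most $q-1$ uncovered vertices.

**LEMMA 5.1.** *For covered vertices $u,v$ and chains $K\in\mathcal K$, one can compute nonnegative numbers $a_i(u,K)$ and $b_i(v)$, each with average over $i$ at most $h\delta$, such that*
$$g_i(u,v)\le a_i(u,K_v)+b_i(v)\qquad\text{whenever }u\to_H v. \tag{3}$$

PROOF. Start with all $b_i(v)=0$, and process each chain as follows. Let $m$ be a middle vertex. Add $g_i(u,m)$ to $b_i(u)$ for every $u$ before $m$, and add $g_i(m,v)$ to $b_i(v)$ for every $v$ after $m$. Then recurse on the part before $m$ and the part after $m$. Each vertex receives at most $\lfloor\log_2q\rfloor=h-1$ terms, so (b) gives $\bar b(v)\le(h-1)\delta$.

If $f$ precedes $v$ on a chain, the middle vertex $m$ of the last part containing both lies between them, possibly equal to one of them. Thus
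$$g_i(f,v)\le g_i(f,m)+g_i(m,v)\le b_i(f)+b_i(v).$$
The outer inequality also holds when $f=v$.

Now let $f$ be the first vertex of $K$ with $u\to_H f$, and put $a_i(u,K)=g_i(u,f)+b_i(f)$. If there is no such vertex, put $a_i(u,K)=0$. By (b), $\bar a(u,K)\le h\delta$. If $u$ reaches $v\in K$, then $f$ exists and is no later than $v$ on $K$. So $g_i(u,v)\le g_i(u,f)+b_i(f)+b_i(v)$, which is (3). ∎

### 5.2 Choosing the Sets

Give each covered vertex $v$ the score
$$\sigma_i(v)=b_i(v)+a_i(v,K_v)+\frac1{q^2}\sum_{K\in\mathcal K}a_i(v,K),$$
and let $U_i'$ be the set of covered vertices with $\sigma_i(v)>\lambda$. Since $|\mathcal K|\le q^2$, Lemma 5.1 gives $\bar\sigma(v)\le3h\delta$. By Markov's inequality, the load is at most $3h\delta/\lambda$.

### 5.3 Traversing a Path

It remains to prove (2). Fix $i$ and $P$, and call a vertex *quiet* if it is covered and not in $U_i'$. Every quiet vertex $v$ satisfies
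$$b_i(v)\le\lambda,\qquad a_i(v,K_v)\le\lambda,\qquad \sum_{K}a_i(v,K)\le q^2\lambda. \tag{4}$$

We travel along $P$ from $s$ to $t$, one edge at a time, except for the forward jumps described below. A jump is allowed to end where it starts. The quantity $x_i(t)-x_i(s)$ is at most the sum of the gains of our moves. If $P$ has no quiet vertex, there are no jumps.

*The first jump.* Let $z$ be the first quiet vertex of $P$. Call $K\in\mathcal K$ *steep* if $a_i(z,K)>q\lambda$. By (4), at most $q-1$ chains are steep, and $K_z$ is not one of them. From $z$, jump to the last quiet vertex of $P$ whose chain is not steep. By (3) and (4), the gain is at most $q\lambda+\lambda$.

*Later jumps.* From now on, whenever an edge takes us to a quiet vertex $u$, jump to the last quiet vertex of $P$ that lies on $K_u$. By (3) and (4), the gain is at most $2\lambda$. The chain $K_u$ is steep, and we never meet a quiet vertex of it again. So there are at most $q-1$ such jumps.

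*Edges.* The traversed edges that enter $U_i'$ are accounted for by the sum in (2). Any other traversed edge enters an uncovered vertex or a quiet vertex. The former happens at most $q-1$ times. The latter starts a jump, so it happens at most $q$ times. By (a), each of these edges has gain at most $\lambda$.

The gains not accounted for by the sum in (2) therefore total at most
$$(q+1)\lambda+2(q-1)\lambda+(2q-1)\lambda<5q\lambda.$$
This proves Theorem 4.1, and with it Theorem 3.1. ∎

## 6. APPLICATION TO DIRECTED SPARSEST CUT

Here each pair has a demand $d_i>0$. The *sparsity* of an edge set is its weight divided by the total demand that it separates. The usual relaxation minimizes $\sum_e w_el_e$ over $l,y\ge0$, subject to $\sum_i d_iy_i\ge1$ and to every $s_i$-$t_i$ path having $l$-length at least $y_i$. Let $Z$ be its value. A reduction to multicut with logarithmic loss is given in [1]. For completeness we include a standard scaling argument.

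**COROLLARY 6.1.** *In polynomial time one can find a cut of expected sparsity $O(n^{1/3}\log^5n)\,Z$.*

PROOF. Let $(l,y)$ be optimal, and let $\tau$ range over the numbers $2^r$, $r\in\mathbb Z$. Put $I_\tau=\{i:\tau\le y_i<2\tau\}$ and $D_\tau=\sum_{i\in I_\tau}d_i$. At most $k$ of these sets are nonempty, and $\sum_\tau\tau D_\tau\ge1/2$.

Define $l^\tau_e=\min\{1,2l_e/\tau\}$ if $l_e\ge\tau/(2n)$, and $l^\tau_e=0$ otherwise. The edges set to zero contribute less than $\tau/2$ to the $l$-length of any path. Hence $l^\tau$ is feasible in (1) for the pairs in $I_\tau$. Moreover,
$$\sum_\tau\tau\, l^\tau_e=\sum_{\tau\le2nl_e}\min\{\tau,2l_e\}\le\bigl(4+2\lceil\log_2n\rceil\bigr)l_e.$$
By averaging, some $\tau$ with $D_\tau>0$ has $\sum_e w_el_e^\tau\le O(\log n)\,Z\,D_\tau$. Apply Theorem 3.1 to $l^\tau$ and the pairs in $I_\tau$. The resulting cut always separates demand at least $D_\tau$, and its expected weight is $O(n^{1/3}\log^5n)\,Z\,D_\tau$. ∎
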